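# Causal Network Learning from One-Variable Marginals of Independent Interventions with Unknown Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a causal network from many intervention experiments when the manipulated targets are unknown and no two variables are ever measured on the same unit. Each experiment then reveals only its one-variable marginal distributions. We first show that the law of these marginals across experiments determines the whole directed acyclic graph and all of its conditional distributions. The interventions may be soft and arbitrarily weak, and the variables may take values in any compact metric spaces. We assume that the new mechanisms are drawn independently from unknown nondegenerate laws, that every target set can occur, and that manipulating a parent alone changes the marginal of its child. Next, for finite variables with independent and generic random mechanisms, we show that $3\cdot2^a$ single-variable measurements per experiment determine the graph and the pooled joint distribution, where $a$ bounds the number of ancestors of a vertex. Finally we consider positive finite networks of bounded in-degree with edge strengths bounded below. For interventions of full range, and under a condition on the law of the targets, we give a polynomial-time algorithm that needs no faithfulness assumption. It uses $O(\log p)$ experiments for $p$ variables when targets are chosen independently at a constant rate of at most $1/2$.

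## 1 Introduction

Causal relationships among variables are commonly described by directed acyclic graphs (DAGs), and intervention experiments help to learn them. When an experiment applies a drug or changes the environment, the manipulated targets are often unknown. For this case, Eaton and Murphy (2007) give a Bayesian method, and He and Geng (2016) propose to merge the graphs learned from large experiments and to pool the data of small ones. Squires et al. (2020), Jaber et al. (2020) and Mooij et al. (2020) compare conditional distributions across experiments. Guo et al. (2023) show that, when mechanisms vary independently and faithfulness holds, two observations per environment identify the DAG. All of these methods need joint observations of the variables.

In many experiments joint observations are unavailable. A bulk assay reports the fraction of cells in which each gene is active, but not which genes are active together. A destructive assay measures one variable on each unit. Chu et al. (2003) show that the conditional independencies of a network generally fail for aggregated measurements. Changes of marginal distributions reveal ancestral relations (Tian and Pearl, 2001; Wagner, 2001), but these relations do not separate direct from indirect causes. Direct causes can be found when the experimenter chooses hard interventions on several variables at once (Bello and Honorio, 2018; see also Mazaheri et al., 2026). In linear models, mean shifts can identify the graph (Zhang and Li, 2026), and unpaired data from many environments can identify causal effects (Schur et al., 2026). To our knowledge, it has not been shown that marginals can identify a nonparametric network when the interventions are soft and their targets are unknown.

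For two variables with a known direction, the question is the ecological inference problem (Duncan and Davis, 1953; Goodman, 1953; King, 1997). The marginal of the effect is a random linear function of the marginal of the cause, so the theory of random coefficient regression applies (Beran and Hall, 1992; Beran and Millar, 1994). This argument breaks down at a vertex with dependent parents. The regressor is then the joint distribution of the parents, which is never observed.

In this paper we show that the regressor need not be observed. We extrapolate the marginal of a root to a point mass. This gives the law of the marginals in a network where the root is held fixed, although no such experiment was performed. The next vertex is a root of that network, so the step can be repeated. We obtain three results.

1. The law of the marginals determines the DAG and its unmanipulated mechanisms (Theorem 1). The new mechanisms must be independent and nondegenerate, every target set must be possible, and a parent must influence the marginal of its child.
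2. For finite variables with independent and generic random mechanisms, a fixed number of measurements per experiment determines the DAG and the pooled joint distribution (Theorem 2). This number is exponential in the number of ancestors. Every variable may be manipulated in every experiment.
3. For positive finite networks of bounded in-degree, interventions of full range allow learning in polynomial time, under quantitative conditions on the edges and the targets (Theorem 3).

Section 2 describes the model and the data. Section 3 presents the three methods and proves their correctness. Section 4 discusses their limits.

## 2 Causal network model and marginal data from interventions

We first fix the notation for causal networks, and then describe the experiments and what is observed in them.

### 2.1 Causal network model

Let $G$ be a DAG on $V=\{1,\dots,p\}$. We write $pa(v)$ and $an(v)$ for the parents and the proper ancestors of $v$. A set is *ancestral* if it contains the parents of all its members. A *causal order* lists parents before their children.

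The variable $X_v$ takes values in a compact metric space $\mathcal X_v$ with at least two points, such as a finite set or a closed interval. The space $\mathcal P(\mathcal X_v)$ of probability measures carries the weak topology. A *mechanism* for $v$ is a continuous map $\theta_v:\mathcal X_{pa(v)}\to\mathcal P(\mathcal X_v)$. Its value $\theta_v(x)=\theta_v(\cdot\mid x)$ is called a *row*. We use the same notation when $x$ has further coordinates, which are ignored. For finite variables a mechanism is a conditional probability table. Mechanisms $\theta_1,\dots,\theta_p$ define the joint distribution

$$\prod_{v\in V}\theta_v(dx_v\mid x_{pa(v)}).\tag{1}$$

The unmanipulated network has *baseline* mechanisms $P_1,\dots,P_p$. We assume causal sufficiency, and we assume that $P_v$ depends on each parent of $v$.

### 2.2 Interventions and marginal data

An experiment consists of a random target set $M\subseteq V$ and random new mechanisms $Q_1,\dots,Q_p$. Its distribution is (1) with

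$$\theta_v=Q_v\ \text{ for }v\in M,\qquad \theta_v=P_v\ \text{ for }v\notin M.$$

As in He and Geng (2016), $Q_v$ may ignore none, some or all of the parents of $v$. Different experiments are independent and identically distributed. The laws of $M$ and of the $Q_v$ are unknown, and their values are not observed.

Let $\mu_v$ be the marginal distribution of $X_v$ in an experiment. We call $\mu=(\mu_1,\dots,\mu_p)$ the *profile* of the experiment. Measurements of single variables on different units depend on the experiment only through its profile. The symbols $\Pr$ and $\mathbb E$ refer to the random choice of the experiment.

**Assumption 1** (independence). $M,Q_1,\dots,Q_p$ are mutually independent.

The events $\{v\in M\}$ may be dependent, and so may the rows of one $Q_v$.

Following the notion of completeness in unbiased estimation (Halmos, 1946), we call a random probability measure $\xi$ on $\mathcal X$ *complete* if, for every $N$ and every continuous symmetric function $H$ on $\mathcal X^N$,

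$$\int H\,d\xi^{\otimes N}=0\ \text{ almost surely}\quad\Longrightarrow\quad H=0.$$

For finite $\mathcal X$ this says that no nonzero polynomial function on the simplex vanishes at $\xi$ almost surely.

**Assumption 2** (nondegeneracy). For every $v$:

(a) for each fixed distribution $\pi$ of the parents, the law of the random measure $\int Q_v(x)\,\pi(dx)$ has no atoms;

(b) each row $Q_v(x)$ is complete.

For finite variables, Assumption 2 holds if we choose at random which parents to keep and then draw the table from a law with a density. When all parents are kept, this law may be confined to an arbitrarily small neighbourhood of $P_v$.

On general spaces, an example is $Q_v(x)=(1-\epsilon)P_v(x)+\epsilon\xi$, where $0<\epsilon\le1$ and the law of $\xi$ has full support and no atoms. To check (b), note that the integral of $H$ then vanishes for every value of $\xi$. It is a polynomial along each line through $P_v(x)$, so $\int H\,d\nu^{\otimes N}=0$ for every probability measure $\nu$. Finitely supported $\nu$ give $H=0$.

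The next example shows why the marginals cannot simply be treated as the variables of the network.

**Example 1.** Consider binary variables with edges $1\to2$, $1\to3$, $2\to4$ and $3\to4$, and let $P_4(1\mid x_2,x_3)=\frac14+\frac12x_2x_3$. Identify $\mu_v$ with the probability of $X_v=1$, and let $s_v=\theta_v(1\mid1)-\theta_v(1\mid0)$ for $v=2,3$. Whenever $4$ is not a target,

$$\mu_4=\tfrac14+\tfrac12\{\mu_2\mu_3+s_2s_3\,\mu_1(1-\mu_1)\}.\tag{2}$$

Thus $\mu_4$ depends on $\mu_1$ given $\mu_2$ and $\mu_3$, although there is no edge $1\to4$. It also depends on the slopes $s_2$ and $s_3$, which vary between experiments and are not observed. Adding the edge $1\to4$ would not change the ancestral relations.

## 3 Causal structure learning from marginals with unknown targets

For $A\subseteq V$ and $x\in\mathcal X_A$, let $\mu^x$ be the profile obtained after replacing $\theta_u$ by the point mass at $x_u$ for each $u\in A$. We say that $A$ is *frozen* at $x$. This profile is not observed. If $v\notin A$ and $pa(v)\subseteq A$, then $X_v$ can be generated first in the frozen network. Hence

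$$\mu_v^x=\theta_v(x),\qquad \mu_u^x=\int_{\mathcal X_v}\mu_u^{(x,y)}\,\theta_v(dy\mid x)\quad\text{for }u\notin A\cup\{v\}.\tag{3}$$

Section 3.1 uses (3) when the samples are large enough for the profiles to be regarded as known. Section 3.2 uses it when each experiment has a fixed number of measurements. Section 3.3 gives a different method for large networks.

### 3.1 The freezing method for large samples

In this section the input is the law of $\mu$. We need two further assumptions.

**Assumption 3.** $\Pr(M=T)>0$ for every $T\subseteq V$.

**Assumption 4** (influence). For each edge $t\to v$, replacing $P_t$ alone by $Q_t$ changes the marginal of $X_v$ almost surely.

Assumption 3 holds when the vertices are targeted independently with any probabilities in $(0,1)$. Assumption 4 is the influentiality condition of Tian and Pearl (2001), restricted to edges.

For finite tables drawn from densities as above, Assumption 4 holds as soon as the baseline distribution of $X_v$ under $do(X_t=y)$ depends on $y$. Indeed, the marginal of $X_v$ is then a nonconstant affine function of the new table, whichever parents are kept. Failure of this dependence is a nontrivial polynomial condition on the baseline, so the assumption holds for almost every baseline.

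The first lemma adapts the moment argument of random coefficient regression to random measures.

**Lemma 1.** *Let $\xi$ be a complete random probability measure on a compact metric space $\mathcal Y$. Let $y\mapsto\zeta^y$ be a random continuous map from $\mathcal Y$ to $\prod_u\mathcal P(\mathcal X_u)$, independent of $\xi$, and put $\zeta=\int\zeta^y\,\xi(dy)$. Then the law of $(\xi,\zeta)$ determines the law of $\zeta^y$ for every $y$.*

**Proof.** Take indices $u_1,\dots,u_N$, not necessarily distinct, and continuous functions $f_k$ on $\mathcal X_{u_k}$. Write $\nu(f)=\int f\,d\nu$. Let $H$ be the symmetrization of

$$(y_1,\dots,y_N)\mapsto\mathbb E\prod_{k=1}^N\zeta^{y_k}_{u_k}(f_k).$$

It is continuous by bounded convergence. By independence and Fubini's theorem,

$$\mathbb E\Big[\prod_{k=1}^N\zeta_{u_k}(f_k)\,\Big|\,\xi\Big]=\int H\,d\xi^{\otimes N}.$$

Suppose that a second system gives the same law of $(\xi,\zeta)$, and let $H'$ be its function. Then $\int(H-H')\,d\xi^{\otimes N}=0$ almost surely, so $H=H'$. In particular the moments

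$$H(y,\dots,y)=\mathbb E\prod_k\zeta^y_{u_k}(f_k)$$

agree in the two systems. By the Stone–Weierstrass theorem, such moments determine a law on the compact space $\prod_u\mathcal P(\mathcal X_u)$. ∎

The second lemma provides a causal order.

**Lemma 2.** *Under Assumptions 1–4, the law of $\mu$ has exactly one atom, the baseline profile $\mu^0$. Let $A$ be ancestral and $v\in A$. Then $v$ has no child in $A$ if and only if*

$$\Pr\big(\{u\in A:\mu_u\ne\mu_u^0\}=\{v\}\big)>0.\tag{4}$$

**Proof.** If $t\in M$, then $\mu_t=\int Q_t(x)\,\pi(dx)$, where $\pi$ is the joint distribution of the parents of $t$. The pair $(M,\pi)$ is independent of $Q_t$. By Assumption 2(a),

$$\Pr(t\in M,\ \mu_t=\nu)=0\quad\text{for every fixed }\nu.$$

So the only atom comes from the event $M=\emptyset$, which has positive probability. Moreover, almost surely every target $t$ has $\mu_t\ne\mu_t^0$.

The marginals in $A$ depend only on the mechanisms in $A$. Hence the event in (4) implies, almost surely, that $M\cap A=\{v\}$. The latter event has positive probability. On it, if $v$ has no child in $A$, then $v$ is the only changed vertex of $A$. If $v$ has a child in $A$, that child also changes almost surely, by Assumption 4. ∎

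**Algorithm 1.** Learning by successive freezing.

*Input:* the law of the profile $\mu$.

1. Start with $A=V$. Repeatedly remove the smallest vertex that satisfies (4). Relabel the vertices $1,\dots,p$ in the reverse order of removal.
2. Let $L_\emptyset$ be the law of $\mu$. For $v=1,\dots,p$ and each $x\in\mathcal X_{\{1,\dots,v-1\}}$:
   - (a) let $\hat P_v(x)$ be the unique atom of the law of the first coordinate under $L_x$;
   - (b) if $v<p$, condition $L_x$ on the first coordinate being different from $\hat P_v(x)$. Apply Lemma 1, with the first coordinate as $\xi$ and the others as $\zeta$. Call the resulting laws $L_{(x,y)}$, $y\in\mathcal X_v$.
3. Draw $u\to v$ if $\hat P_v(x)$ depends on $x_u$.

*Output:* the graph and the mechanisms $\hat P_v$.

**Theorem 1.** *Under Assumptions 1–4, the law of the profile determines $G$ and the baseline mechanisms $P_1,\dots,P_p$. That is, two models that satisfy these assumptions and give the same law of $\mu$ have the same DAG and the same baseline. Algorithm 1 returns both.*

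**Proof.** Removing a vertex with no child in $A$ leaves $A$ ancestral. By Lemma 2, Step 1 therefore produces a causal order, and this order depends only on the law of $\mu$.

Let $E_v$ be the event $\{1,\dots,v\}\subseteq M$. We show by induction on $v$ that, for $x\in\mathcal X_{\{1,\dots,v-1\}}$,

$$L_x\text{ is the conditional law of }(\mu_v^x,\dots,\mu_p^x)\text{ given }E_{v-1}.\tag{5}$$

This is true for $v=1$. Suppose that it is true for $v$.

By Assumption 3, the conditional probability of $v\in M$ given $E_{v-1}$ lies strictly between $0$ and $1$. By (3), the first coordinate $\mu_v^x$ equals $P_v(x)$ if $v\notin M$ and equals $Q_v(x)$ if $v\in M$. The law of $Q_v(x)$ is unaffected by conditioning on $M$, and it has no atoms by Assumption 2(a). Hence the first coordinate has exactly one atom, and

$$\hat P_v(x)=P_v(x_{pa(v)}).\tag{6}$$

Conditioning on the complement of this atom is the same, up to a null event, as conditioning on $E_v$.

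Given $E_v$, the row $\xi=Q_v(x)$ is complete and is independent of $(M,Q_{v+1},\dots,Q_p)$. The map

$$y\mapsto\zeta^y=\big(\mu^{(x,y)}_{v+1},\dots,\mu^{(x,y)}_p\big)$$

is a function of the latter variables. It is continuous because all mechanisms are continuous. By (3), $(\mu^x_{v+1},\dots,\mu^x_p)=\int\zeta^y\,\xi(dy)$. Lemma 1 therefore determines the law of $\zeta^y$ given $E_v$, which is (5) for $v+1$.

Thus (6) holds for all $v$ and $x$. Since $P_v$ depends on each of its parents, Step 3 returns $G$. ∎

In particular, the marginals determine the joint distribution of the unmanipulated network and the effect of every hard intervention on it. The baseline need not be positive. It may be deterministic, so the theorem covers the systems mentioned by He and Geng (2016) whose variables stay constant under normal conditions. In Example 1, freezing the first vertex moves $\mu_1$ to $0$ or $1$, which removes the unobserved term from (2).

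**Remark.** Suppose that the baseline mechanisms also depend on hidden exogenous variables with a fixed joint law, while each $Q_v$ depends only on observed parents. The proof uses the second identity in (3) only when $v\in M$, where it remains valid. The atom in (6) becomes the baseline distribution of $X_v$ under $do(x_{pa(v)})$. So under Assumptions 1–4 these controlled effects are still determined.

The following example shows that Assumption 1 cannot be dropped.

**Example 2.** In Example 1, let $P_1(1)=\frac12$ and $P_2(1\mid x_1)=P_3(1\mid x_1)=\frac14+\frac12x_1$. Target each vertex independently with probability $\frac12$, and draw the new tables independently and uniformly from small neighbourhoods of the baseline tables.

Now add $\epsilon x_1(x_2-\frac34)$ to $P_4(1\mid x)$, leaving the $Q_v$ unchanged. This creates the edge $1\to4$, and for small $\epsilon$ the new model satisfies Assumptions 1–4. When $4\notin M$, the added term raises $\mu_4$ by $\epsilon\mu_1\Delta$, where $\Delta=\theta_2(1\mid1)-\frac34$. Note that $\Delta=0$ unless $2\in M$.

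By (2), the same increase arises without the edge if, in these experiments, we keep $\mu_2$ fixed and raise the slope $s_2$ by $2\epsilon\Delta/\{s_3(1-\mu_1)\}$. For small $\epsilon$ this gives a valid table, which now depends on the rest of the experiment. The two graphs then produce the same profile in every experiment.

### 3.2 The moment method for small samples

We now let the variables be finite and make only $N$ measurements in each experiment. A list $(u_1,\dots,u_N)$ is drawn uniformly from $V^N$, independently of the experiment, and $X_{u_k}$ is measured on the $k$th of $N$ independent units. Given the list, the outcome $(y_1,\dots,y_N)$ has probability $\mathbb E\prod_k\mu_{u_k}(y_k)$. So the law of these *data of order $N$* is equivalent to the moments of $\mu$ of total degree at most $N$.

Finitely many moments do not in general reveal atoms, so this section makes no use of the baseline. The following assumption replaces Assumptions 1–4.

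**Assumption 5.** The state spaces are finite, $\theta_1,\dots,\theta_p$ are independent, and every row $\theta_v(x)$ is complete.

For finite variables, this follows from Assumptions 1 and 2 when the vertices are targeted independently with positive probabilities. These probabilities may all equal one.

Let $\bar\theta_v=\mathbb E\theta_v$. By independence, the mixture of (1) over experiments is $\prod_v\bar\theta_v$. We call it the *pooled distribution*, since it is the distribution that data pooling would estimate from joint observations.

**Lemma 3.** *Under Assumption 5, let $v\notin A$, $pa(v)\subseteq A$ and $x\in\mathcal X_A$. The moments of $\mu^x$ of degree at most $2K$ determine those of $\mu^{(x,y)}$ of degree at most $K$, for every $y\in\mathcal X_v$.*

**Proof.** Let $g$ be a polynomial of degree at most $K$ in the marginals outside $A\cup\{v\}$. By (3) and independence,

$$\mathbb E[g(\mu^x)\mid\theta_v]=h(\mu_v^x),$$

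where $h$ is a polynomial of degree at most $K$ on the simplex. Its value at the point mass $\delta_y$ is $\mathbb Eg(\mu^{(x,y)})$.

Thus $h$ is the least squares regression of $g(\mu^x)$ on the polynomials of degree at most $K$ in $\mu_v^x$. By completeness, the Gram matrix of a basis of these polynomials is invertible. The normal equations involve only moments of degree at most $2K$. ∎

For two binary variables and $K=1$, this is the regression of Goodman (1953).

To find the causal order we test whether such regressions are linear. Fix a reference state for every variable, and let $A$ be an ancestral set frozen at its reference states $x$. Let $W_u$ be the vector $\mu_u^x-\mathbb E\mu_u^x$ with its last coordinate removed, and put $\Sigma_{uv}=\mathbb EW_uW_v^\top$. For distinct $u,v\notin A$, define

$$D_A(u,v)=\mathbb E\Big[\big\{\det(\Sigma_{vv})W_u-\Sigma_{uv}\operatorname{adj}(\Sigma_{vv})W_v\big\}\otimes W_v\otimes W_v\Big],$$

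where $\operatorname{adj}$ denotes the adjugate matrix. We call the model *regular* if the following two conditions hold.

- Each $\bar\theta_v$ depends on every parent of $v$.
- Whenever $A$ is ancestral, $v\notin A$ and $pa(v)\not\subseteq A$, some $D_A(u,v)$ is nonzero.

**Lemma 4.** *Under Assumption 5, if $A$ is ancestral, $v\notin A$ and $pa(v)\subseteq A$, then $D_A(u,v)=0$ for all $u\notin A\cup\{v\}$. For each $G$, the model is regular outside the zero set of a nonzero polynomial in the moments of degree at most three of the free entries of the tables $\theta_v$.*

**Proof.** If $pa(v)\subseteq A$, then $\Sigma_{vv}$ is invertible by completeness. Lemma 3 with $K=1$ gives $\mathbb E[W_u\mid W_v]=\Sigma_{uv}\Sigma_{vv}^{-1}W_v$. Hence $D_A(u,v)=0$.

The profile is affine in each table and the tables are independent. So the entries of $D_A(u,v)$ are polynomials in the stated moments. Suppose that $v$ has a parent $u\notin A$. We exhibit independent laws for the tables at which $D_A(u,v)\ne0$. They need not be complete, since we only want to show that a polynomial is nonzero.

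Let $\theta_u$ ignore its parents, and let $W_u$ have a symmetric law with invertible covariance. Let $\theta_v$ be a fixed positive table that depends only on $x_u$ and is not constant, plus a small random vector $e$ added to the free entries of every row. Take the coordinates of $e$ independent and centred, with nonzero third moments. Then $W_v=JW_u+e$ for a nonzero matrix $J$. It follows that $\Sigma_{vv}$ is invertible and $\Gamma=\Sigma_{uv}\Sigma_{vv}^{-1}\ne0$. We also have

$$\mathbb E[W_u\otimes W_v\otimes W_v]=0,\qquad \mathbb EW_v^{\otimes3}=\mathbb Ee^{\otimes3}.$$

So the $(i,j,j)$ entry of $D_A(u,v)$ is $-\det(\Sigma_{vv})\,\Gamma_{ij}\,\mathbb Ee_j^3$, which is nonzero for some $i,j$.

The dependence of $\bar\theta_v$ on a parent is likewise implied by the nonvanishing of a nonzero polynomial. The product of these finitely many polynomials proves the lemma. ∎

The attainable moment vectors form a set with nonempty interior, so regularity holds for almost all of them.

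**Theorem 2.** *Suppose that Assumption 5 holds.*

1. *If a causal order is known, the law of the data of order $2^{p-1}$ determines the pooled distribution.*
2. *Among regular models in which every vertex has at most $a$ ancestors, the law of the data of order $3\cdot2^a$ determines $G$ and the pooled distribution. No order needs to be known.*

**Proof.** For the first part, label the vertices in the causal order and freeze $1,\dots,v-1$ successively by Lemma 3. Each step halves the available degree. So we obtain $\mathbb E\mu_v^x=\bar\theta_v(x)$ for every $v$ and $x$.

For the second part, we list the ancestral sets by increasing size, starting from $\emptyset$. Suppose that an ancestral set $A$ with $|A|\le a$ has been found, together with a causal order on it. By Lemma 3 we know the moments of degree at most three of $\mu^x$ for all $x\in\mathcal X_A$, and hence all $D_A(u,v)$. By Lemma 4 and regularity, $A\cup\{v\}$ is ancestral exactly when $D_A(u,v)=0$ for all $u\notin A\cup\{v\}$.

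Every nonempty ancestral set is a smaller ancestral set with one vertex added. So we find all ancestral sets of size at most $a+1$. The smallest one containing $v$ is $an(v)\cup\{v\}$. Freezing $an(v)$ gives $\bar\theta_v(x)=\mathbb E\mu_v^x$, and the parents of $v$ are the coordinates on which this table depends. ∎

Some regularity is needed for orientation, since a Dirichlet law on a two-way table makes the mechanisms independent in both directions (Geiger and Heckerman, 1997). The next example shows that the order of the data must grow with $a$.

**Example 3.** Let $X_1,\dots,X_a$ be binary roots with a common binary child $Y$, and identify each marginal with its probability of $1$. Let the table $t_x=\theta_Y(1\mid x)$ have a density bounded away from zero on $[0,1]^{2^a}$. Monomials are linearly independent, so there is a polynomial $w(t)$ that is orthogonal to all monomials of degree $k\le a$ with $k\ne1$, and satisfies

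$$\int t_x\,w(t)\,dt=\prod_{v=1}^a(x_v-\mathbb E\mu_v)\quad\text{for all }x.$$

Adding $\epsilon w$ to the density, for small $\epsilon$, changes the pooled distribution. Among moments of degree at most $a$, only those of the form $\mathbb E[\mu_Y\,g(\mu_1,\dots,\mu_a)]$ can change, where $g$ is a monomial of degree less than $a$. The change is $\epsilon\,\mathbb E[g\prod_v(\mu_v-\mathbb E\mu_v)]$, which is zero because $g$ omits a variable. So data of order $a$ do not determine the pooled distribution, even when $G$ is known.

### 3.3 The selection method for large networks

The two methods above pass through all ancestors of a vertex. If the new tables can come close to the boundary of the simplex, we can work locally. A set of variables whose marginals are nearly point masses has a joint distribution that is nearly a point mass, as in the bounds of Duncan and Davis (1953). We therefore select the experiments in which this happens.

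The difficulty is selection bias. The selected set may contain descendants of the vertex under study, and selection may then favour experiments in which that vertex is itself a target. Lemma 5 controls this bias. Throughout, $\|\cdot\|$ is the maximum norm.

**Assumption 6.** There are known constants $d\ge1$, $q\ge2$, $\lambda,\gamma,\tau>0$ and $\beta\ge1$ with the following properties.

(a) Each variable has at most $q$ states and at most $d$ parents, and all baseline entries are at least $\lambda$.

(b) For each edge $u\to v$, there are two parent configurations, differing only at $u$, whose rows in $P_v$ are at distance at least $\gamma$.

(c) The set of parents kept by $Q_v$ has an arbitrary law. Given this set, the table has a density between $1/\beta$ and $\beta$ with respect to the uniform law.

(d) $\Pr(M=T\cup\{v\})\le\Pr(M=T)$ for all $T$ and $v$, and $\Pr(B\subseteq M)\ge\tau$ whenever $|B|\le2d$.

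Condition (b) allows cancelling paths and parity-like mechanisms. Condition (c) allows purely soft interventions. It also allows randomly cut edges with uniform Dirichlet rows, in the manner of the simulations of He and Geng (2016).

Condition (d) holds with $\tau=\rho^{2d}$ when the vertices are targeted independently with probabilities in $[\rho,1/2]$. It holds with $1/\tau$ polynomial in $p$ when $M$ is a uniformly chosen set whose size is uniform on $\{0,\dots,k\}$, for $2d\le k\le p/2$.

We observe $m$ experiments. In each, every variable is measured on $n$ independent units, which gives empirical marginals $\hat\mu_v$. For $\eta>0$, let $\mathcal F_v$ be a finite $\eta$-net within the set of distributions on $\mathcal X_v$ whose entries are all at least $\lambda$.

**Algorithm 2.** Learning by selecting experiments.

*Input:* the empirical marginals, and tolerances $\eta$ and $\epsilon$.

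1. For each $v$, each $B\subseteq V\setminus\{v\}$ with $|B|\le2d$, and each $x\in\mathcal X_B$:
   - (a) select the experiments with $\hat\mu_b(x_b)\ge1-2\eta$ for all $b\in B$;
   - (b) let $\hat f_v(x)$ be a point $f\in\mathcal F_v$ that maximizes the number of selected experiments with $\|\hat\mu_v-f\|\le3\eta$.
2. Accept a set $S\subseteq V\setminus\{v\}$ with $|S|\le d$ if $\|\hat f_v(x)-\hat f_v(x_S)\|\le2\epsilon$ for all $B\supseteq S$ and $x\in\mathcal X_B$ considered in Step 1.
3. Take a smallest accepted set $S$ as the parent set of $v$, and $\hat f_v(x_S)$ as its table.

*Output:* the graph and the tables.

To analyse Step 1, fix $v$, $B$ and $x$ with $pa(v)\subseteq B$. Let $r$ be the probability that $X_B\ne x$ in the network obtained from the experiment by using $P_v$ at $v$. Thus $r$ is a function of $M\setminus\{v\}$ and $(Q_u)_{u\ne v}$. For $f\in\mathcal F_v$, define the events

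$$\mathcal G=\{v\notin M,\ r\le\eta\},$$

$$\mathcal B_f=\{v\in M,\ \|Q_v(x)-f\|\le7d\eta,\ \mu_b(x_b)\ge1-3\eta\text{ for all }b\in B\}.$$

**Lemma 5.** *Under Assumptions 1 and 6, let $\eta\le\lambda^2/(24d)$ and $\ell=2dq^{d+1}$. Then*

$$\Pr(\mathcal G)\ge\tfrac12\,\tau\,\beta^{-2d}(\eta/2d)^{\ell}\qquad\text{and}\qquad\Pr(\mathcal B_f)\le C_0\,\eta\,\Pr(\mathcal G),$$

*where $C_0$ depends only on $d,q,\lambda,\beta$.*

**Proof.** By Assumption 6(d), $\Pr(B\subseteq M,\ v\notin M)\ge\tau/2$. On this event, $r\le\eta$ if every row of every $Q_b$, $b\in B$, gives $x_b$ probability at least $1-\eta/2d$. A uniform row has this property with probability at least $(\eta/2d)^{q}$. The first bound follows from Assumption 6(c).

For the second bound, we first remove the intervention at $v$. On $\mathcal B_f$, every entry of $Q_v(x)$ is at least $\lambda-7d\eta\ge\lambda/2$, and $X_B\ne x$ has probability at most $6d\eta$. Replacing $Q_v$ by $P_v$ leaves the distribution of $X_{pa(v)}$ unchanged. It multiplies the probability of each full configuration with $X_{pa(v)}=x_{pa(v)}$ by at most $2/\lambda$. Hence on $\mathcal B_f$,

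$$r\le\eta':=12d\eta/\lambda.$$

The table $Q_v$ is independent of $(M,r)$, and one entry of the row $Q_v(x)$ has density at most $q\beta$. Using Assumption 6(d) for the second inequality, we get

$$\Pr(\mathcal B_f)\le14dq\beta\eta\,\Pr(v\in M,\ r\le\eta')\le14dq\beta\eta\,\Pr(v\notin M,\ r\le\eta').\tag{7}$$

It remains to compare the levels $\eta'$ and $\eta$. A non-target $b$ differs from $x_b$ with probability at least $\lambda>\eta'$. So $r\le\eta'$ forces $B\subseteq M$.

Condition on such an $M$ with $v\notin M$, on the kept parent sets, and on all tables outside $B$. Let $\mathrm E^x$ denote expectation over a unit in the network with $B$ frozen at $x$. This expectation does not involve the tables in $B$. Put $U_b=1-Q_b(x_b\mid X_{pa(b)})$. By (1),

$$r=\mathrm E^x\Big[1-\prod_{b\in B}(1-U_b)\Big]\ge\mathrm E^xU_b\quad\text{for each }b\in B.$$

Now contract each table $Q_b$, $b\in B$, to $(1-\sigma)\delta_{x_b}+\sigma Q_b$, where $\sigma=\lambda/(24d^2)$. This replaces $U_b$ by $\sigma U_b$. The new value of $r$ is at most

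$$\sigma\sum_{b\in B}\mathrm E^xU_b\le2d\sigma r.$$

Since $2d\sigma\eta'=\eta$, the contraction maps $\{r\le\eta'\}$ into $\{r\le\eta\}$. It is an injective affine map of a space of dimension at most $\ell$, so its Jacobian is at least $\sigma^\ell$. The joint density of the tables in $B$ lies between $\beta^{-2d}$ and $\beta^{2d}$. Averaging over the conditioning gives

$$\Pr(\mathcal G)\ge\beta^{-4d}\sigma^{\ell}\,\Pr(v\notin M,\ r\le\eta').$$

Together with (7), this proves the second bound. ∎

**Theorem 3.** *Suppose that Assumptions 1 and 6 hold, and let $0<\epsilon<\gamma/6$ and $0<\delta<1/2$. There are constants $\eta$ and $C$, depending only on $d,q,\lambda,\beta,\epsilon$, such that if*

$$m\ge C\tau^{-1}\log(p/\delta)\qquad\text{and}\qquad n\ge C\log(mp/\delta),$$

*then, with probability at least $1-\delta$, Algorithm 2 returns $G$ and estimates every baseline entry within $\epsilon$. It uses at most $Cm(np+p^{2d+1})$ arithmetic operations.*

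**Proof.** Choose $\eta$ so that $\eta\le\lambda^2/(24d)$, $C_0\eta\le1/4$ and $7d\eta\le\epsilon$. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $\|\hat\mu_v-\mu_v\|\le\eta$ for all variables in all experiments.

There are $O(p^{2d+1})$ tuples $(v,B,x,f)$ with $pa(v)\subseteq B$. For each of them, Lemma 5 gives $\Pr(\mathcal B_f)\le\Pr(\mathcal G)/4$ and bounds $\Pr(\mathcal G)$ below by a constant times $\tau$. By Chernoff's inequality and a union bound, with probability at least $1-\delta/2$, for all these tuples more than $m\Pr(\mathcal G)/2$ experiments lie in $\mathcal G$ and fewer than this number lie in $\mathcal B_f$. Assume that both high-probability events occur.

Fix $v$, $B$ and $x$ with $pa(v)\subseteq B$. An experiment in $\mathcal G$ is selected and has $\|\mu_v-P_v(x)\|\le\eta$. So it is counted for a net point within $\eta$ of $P_v(x)$.

Conversely, take a net point $f$ with $\|f-P_v(x)\|>7d\eta$, and an experiment counted for $f$. In this experiment $\mu_b(x_b)\ge1-3\eta$ for all $b\in B$, so $\|\theta_v(x)-\mu_v\|\le3d\eta$. Hence

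$$\|\theta_v(x)-f\|\le3d\eta+4\eta\le7d\eta.$$

This forces $v\in M$, and the experiment lies in $\mathcal B_f$. Such an $f$ therefore cannot maximize the count. We conclude that

$$\|\hat f_v(x)-P_v(x)\|\le\epsilon\quad\text{whenever }pa(v)\subseteq B.\tag{8}$$

By (8), the set $pa(v)$ is accepted. Let $S$ be any accepted set and take $B=S\cup pa(v)$. Then $\|P_v(x)-\hat f_v(x_S)\|\le3\epsilon$ for all $x\in\mathcal X_B$. Changing a coordinate outside $S$ therefore changes the row $P_v(x)$ by at most $6\epsilon<\gamma$. By Assumption 6(b), $pa(v)\subseteq S$.

So $pa(v)$ is the unique smallest accepted set, and (8) gives the accuracy of its table. The operation count follows from the $O(p^{2d+1})$ triples $(v,B,x)$ in Step 1. ∎

When the vertices are targeted independently at a constant rate of at most $1/2$, and the other constants are fixed, Theorem 3 needs $O(\log p)$ experiments and $O(\log p)$ measurements of each variable in each experiment. The depth and the out-degrees of the network are unrestricted.

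## 4 Discussion

We have shown that independent variation of mechanisms across experiments can take the place of joint measurement. Under Assumptions 1–4, weak soft interventions with unknown targets determine the whole causal network through its one-variable marginals. Example 2 shows that the independence cannot simply be removed.

Theorems 1 and 2 are statements about identifiability. Their repeated extrapolation can be badly conditioned, and Theorem 1 relies on experiments that manipulate many vertices together, however rare these are. Theorem 3 is polynomial in the size of the network, but it needs interventions of full range, and its constant grows very rapidly with the in-degree. We have not evaluated the methods by simulation.

Two questions remain open. The first is whether interventions confined to a small neighbourhood of the baseline allow a deep network of bounded in-degree to be learned from polynomially many experiments. The second is the number of measurements per experiment needed to determine the pooled distribution of a regular model. Example 3 shows that more than $a$ can be necessary, and Theorem 2 shows that $3\cdot2^a$ are sufficient.
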